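# On the Reaction Order and Mesh Independence of Constrained Newton Multigrid

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which singular nonlinearities Kornhuber's monotone multigrid methods with constrained Newton linearization and local damping converge independently of the mesh. We answer this question for $-\Delta u+g(u)=f$ with concave $g\ge 0$, $g(0)=0$, $g'(0+)=\infty$, discretized on uniformly refined non-obtuse meshes in two or three dimensions. Near the discrete solution, the energy error contracts uniformly in the mesh and in all nonnegative data if and only if the reaction order $zg'(z)/g(z)$ stays away from zero as $z\to0$. Nothing is assumed about the free boundary, and smoothing may be inexact. For implicit time steps of the porous medium equation with exponent $m$, the local contraction factor is at most $1-c/m$ for all step sizes, and the order $1/m$ is sharp. The neighborhood in which this rate holds is explicit. For fixed $m$ and damping based on local bounds, its size is optimal up to a constant.

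## 1. Introduction

Stationary absorption models and implicit time steps for nonlinear diffusion lead to boundary value problems

$$-\Delta u+g(u)=f,\quad u\ge0\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega. \tag{1.1}$$

We take $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, to be a bounded polyhedral Lipschitz domain and assume that

$$\begin{aligned}&g:[0,\infty)\to[0,\infty)\text{ is continuous and concave},\quad g(0)=0,\quad g'(0+)=\infty,\\&g\in C^1(0,\infty),\quad g'\text{ is Lipschitz on compact subsets of }(0,\infty).\end{aligned} \tag{1.2}$$

The main example is a backward Euler step of length $\tau$ for the porous medium equation $\theta_t=\Delta\theta^m$, $m>1$. In the variable $u=\theta^m$ it has the form (1.1) with

$$g(z)=\tau^{-1}z^{1/m},\qquad f=\tau^{-1}\theta_{\rm old}\ge0. \tag{1.3}$$

Let $\mathcal T_0,\mathcal T_1,\dots$ be nested conforming simplicial meshes obtained by uniform refinement. Each simplex of $\mathcal T_k$ is assumed to have diameter at most $h_k=2^{-k}h_0$, to contain a ball of radius $ch_k$, and to have no obtuse dihedral angle. Regular refinements of a non-obtuse planar triangulation and Kuhn triangulations of cubic grids are examples. We write $\mathcal N_k$ for the interior nodes, $\mathcal S_k\subset H^1_0(\Omega)$ for the linear finite element space and $\lambda_p^{(k)}$ for its nodal basis. On the finest level $j$ we put $h=h_j$ and

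$$a(v,w)=\int_\Omega\nabla v\cdot\nabla w\,dx,\qquad \langle v,w\rangle=\sum_{p\in\mathcal N_j}v(p)w(p)\eta_p,\qquad \eta_p=\int_\Omega\lambda_p^{(j)}dx.$$

The energy norm is $\|\cdot\|=a(\cdot,\cdot)^{1/2}$, and $\|\cdot\|_0$ is the $L^2$ norm. With $\Phi(z)=\int_0^zg$, the discrete solution $u_j$ minimizes

$$E(v)=\mathcal J(v)+\langle\Phi(v),1\rangle,\qquad\mathcal J(v)=\tfrac12a(v,v)-\ell(v),$$

over $\mathcal K_j=\{v\in\mathcal S_j\mid v\ge0\}$. The only hypothesis on the linear functional $\ell$ is

$$\ell(\lambda_p^{(j)})\ge0\qquad\forall p\in\mathcal N_j. \tag{1.4}$$

It covers all $f\ge0$ and, after elimination of the boundary nodes, all nonnegative Dirichlet data. Errors are measured by

$$\mathcal E(v)=E(v)-E(u_j)\ge\tfrac12\|v-u_j\|^2 .$$

Kornhuber [8] solves such problems by nonlinear Gauß–Seidel smoothing, followed by one locally damped multigrid sweep for the Newton linearization. The sweep is constrained to stay between one half and twice the smoothed iterate. For $d=2$ he proves the asymptotic rate

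$$1-c\,\gamma_j^{-1}(j+1)^{-4}, \tag{1.5}$$

where $\gamma_j$ bounds the norm induced by the linearized problem in terms of $\|\cdot\|$. The proof requires non-degeneracy, exact smoothing and a hypothesis on the relative size of the computed corrections. Mesh-independent rates are reported from experiments and left unexplained.

For (1.3), the factor $\gamma_j$ can be enormous. The discrete solution vanishes at a node only if it vanishes at all nodes coupled to it. On the other hand, at an unloaded node we have $u_j(p)\le(C\tau h^{-2}\max_qu_j(q))^m$, where $q$ runs through the neighbors of $p$. Beyond the front, the nodal values therefore stay positive and decay doubly exponentially from layer to layer, and $g'(u_j)$ grows accordingly.

Later work gives global estimates, which depend on the mesh. Badea [2] treats monotone multigrid for obstacle problems. Park [15] determines the sharp mesh dependence for such problems when all right-hand sides and initial iterates are admitted. For semilinear problems with exact nonlinear local solves, the bounds in [14, 15] are independent of the nonlinearity, but they deteriorate as the fine mesh is refined over a fixed coarse one. Donatelli, Semplice and Serra-Capizzano [4] study Newton multigrid for degenerate diffusion in the untransformed variable under a restriction $\tau\le Ch$. We know of no mesh-independent bound for the methods of [8] with unbounded $g'$.

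In this paper we determine the functions $g$ in (1.2) for which these methods contract uniformly near the solution. The deciding quantity is

$$\alpha=\inf_{z>0}\frac{z+zg'(z)}{z+g(z)}\in[0,1]. \tag{1.6}$$

Since $z/g(z)$ is nondecreasing and tends to zero with $z$, we have

$$\alpha>0\iff\liminf_{z\to0}\frac{zg'(z)}{g(z)}>0 .$$

The last quotient is the *reaction order* of $g$. For (1.3) we get $\alpha=1/m$.

If $\alpha>0$, every cycle multiplies $\mathcal E$ by at most $1-c\alpha$ once $\mathcal E$ is below an explicit threshold (Theorem 4.4). This holds for the standard and the truncated method, and none of the three additional hypotheses behind (1.5) is needed. If $\alpha=0$, there is no uniform contraction, however close to the solution one starts (Theorem 5.2). For the porous medium equation, the same theorem shows that the order $1/m$ is attained. Proposition 5.3 shows that the threshold is of the right size if $m$ is fixed and the damping uses local bounds.

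The reason for uniform convergence is that $g'(u_j)$ is not an arbitrary potential. By (1.4), $u_j$ is a supersolution. If it is small at one node, it is small on most of every surrounding ball, relative to the radius of that ball. For $\alpha>0$, the potential then controls a Hardy weight, and this weight pays for discarding all coarse basis functions that come near the singularity.

The underlying scaling is that of Alt and Phillips [1]. The length function used below is modeled on the theory of Schrödinger operators due to Fefferman and Phong [5] and Shen [16]. Discarding coarse basis functions near an unresolved boundary was analyzed by Kornhuber and Yserentant [9]. The geometric information needed there for a uniform bound is supplied here by the discrete equation itself.

Throughout, $c,C>0$ depend only on $\Omega$, on the mesh constants and on the smoothing parameter $\omega_0$ introduced below. They do not depend on $j$, $g$ or $\ell$.

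## 2. Energy Decrease under Local Damping

We begin by describing the cycle of [8] in a form that includes its variants. Fix a number $\zeta$ with

$$0<\zeta\le h^2g(\zeta).$$

It exists by (1.2). For (1.3) we take $\zeta=(h^2/\tau)^{m/(m-1)}$.

Let $n=\#\mathcal N_j$. The list $\lambda_l=\lambda_{p_l}^{(k_l)}$, $l=1,\dots,M$, starts with the $n$ basis functions of level $j$. It continues with all basis functions of the levels $j,j-1,\dots,0$, in any order within a level. We put $S_l=\operatorname{supp}\lambda_l$ and write $i\sim l$ if the interiors of $S_i$ and $S_l$ meet. One cycle maps $w_0=u_j^\nu\in\mathcal K_j$ to $u_j^{\nu+1}=w_M$, where

$$w_l=w_{l-1}+v_l,\qquad v_l=\omega_lz_l\mu_l,\qquad s_l:=\omega_l|z_l| .$$

*Smoothing* ($l\le n$). Here $\mu_l=\lambda_l$, and $z_l$ minimizes $E(w_{l-1}+z\lambda_l)$ subject to nonnegativity. The factor $\omega_l\in[\omega_0,1]$, with fixed $\omega_0\in(0,1]$, accounts for inexact solution. The smoothed iterate is $\bar u=w_n$.

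*Coarse grid correction* ($l>n$). Choose a set $\mathcal N^\circ\subset\mathcal N_j$ of regular nodes with

$$\{p\mid\bar u(p)>\zeta\}\subset\mathcal N^\circ\subset\{p\mid\bar u(p)>0\}. \tag{2.1}$$

The basic choice in [8] is the set on the right, for which $\zeta$ does not enter the algorithm. Let $\mathcal K_{\bar u}$ consist of all $w\in\mathcal S_j$ with $\bar u/2\le w\le2\bar u$ on $\mathcal N^\circ$ and $w=\bar u$ at the other nodes.

The search directions $\mu_l\in\mathcal S_j$ satisfy $0\le\mu_l\le\lambda_l$, and $\mu_l=\lambda_l$ whenever $S_l\cap\mathcal N_j\subset\mathcal N^\circ$. Either $\mu_l(p_l)=1$, or $\mu_l=0$ and we set $z_l=0$. Both the standard and the truncated basis of [7, 8] have these properties.

Let $L(z)$ be a Lipschitz constant of $g'$ on $[z/2,2z]$, chosen locally bounded in $z>0$. With sums over $p\in\mathcal N^\circ$, put

$$\begin{aligned}
A_l&=\|\mu_l\|^2+\sum g'(\bar u(p))\mu_l(p)^2\eta_p,\qquad L_l=\sum L(\bar u(p))\mu_l(p)\eta_p,\\
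r_l&=-\mathcal J'(w_{l-1})(\mu_l)-\sum\big[g(\bar u(p))+g'(\bar u(p))(w_{l-1}-\bar u)(p)\big]\mu_l(p)\eta_p .
\end{aligned}$$

Then $z_l$ minimizes $\frac12A_lz^2-r_lz$ over a closed interval $\mathcal D_l\ni0$ such that $w_{l-1}+\mathcal D_l\mu_l\subset\mathcal K_{\bar u}$. The damping parameter is that of [8, (5.5)],

$$\omega_l=\min\left\{1,\left(\frac{2(|r_l|-L_lB_l^2)}{|z_l|\,(A_l+L_l(B_l+|z_l|))}\right)_+\right\}, \tag{2.2}$$

with $\omega_l=1$ if $z_l=0$. Here $B_l\ge0$ is an upper bound for $|w_{l-1}-\bar u|$ at the nodes where $\mu_l\ne0$.

It remains to exclude wasteful choices of $\mathcal D_l$ and $B_l$. On $S_l$ we have $|w_{l-1}-\bar u|\le\beta_l$, where

$$\beta_l=\sum_{k=k_l}^j\max\{s_i\mid n<i<l,\ k_i=k,\ i\sim l\},\qquad\max\emptyset=0 .$$

We require

$$\mathcal D_l\supset\{z\mid |z|\le\tfrac12\min\nolimits_{S_l}\bar u-\beta_l\}\qquad\text{if }S_l\cap\mathcal N_j\subset\mathcal N^\circ. \tag{2.3}$$

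The largest admissible interval satisfies (2.3). So does Mandel's monotone restriction [10], which assigns to a coarse node the smallest remaining distance to the obstacle among its children. This follows by induction over the levels.

For $B_l$ we admit two cases and attach a number $\delta_j$ to each:

$$\begin{aligned}&\text{local bounds:}&&B_l\le\beta_l,&&\delta_j=h^{d-2};\\&\text{summed bounds:}&&B_l\le\textstyle\sum_{n<i<l}s_i,&&\delta_j=h^{4d-2}.\end{aligned} \tag{2.4}$$

The second case contains the choice [8, (5.6)]. Local bounds can be passed from level to level by taking maxima over neighbors, so they also allow a cycle of cost $\mathcal O(n)$.

Rule (2.2) was designed in [8] to keep the energy from increasing. We show that it always gives a definite decrease. For a smoothing step with $s_l\neq0$, put $A_l=\|\lambda_l\|^2+g'(\max\{w_0(p_l),\bar u(p_l)\})\eta_{p_l}$. The decrease over the whole cycle is denoted by

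$$D=E(w_0)-E(w_M).$$

**Lemma 2.1.** *Every nonzero correction satisfies*

$$E(w_{l-1})-E(w_l)\ge\tfrac18A_ls_l^2\ge\tfrac18\|v_l\|^2 .$$

*In particular, $\sum_{l}\|v_l\|^2\le8D$.*

*Proof.* Let $l\le n$. The function $t\mapsto E(w_{l-1}+tv_l)$ is nonincreasing on $[0,1]$. Since $g'$ is nonincreasing, its second derivative is at least $A_ls_l^2$. This gives the assertion with the constant $\frac12$.

Let $l>n$. We drop the index on $A,L,B,r,s,z$ and assume $z>0$, the other sign being symmetric. Then $\mu_l$ vanishes at all nodes outside $\mathcal N^\circ$. The definition of $z$ and (2.2) give

$$r\ge As,\qquad r\ge LB^2+\tfrac12s\big(A+L(B+s)\big). \tag{2.5}$$

By Taylor's formula,

$$\frac{d}{dt}E(w_{l-1}+t\mu_l)\le-r+At+\tfrac12L(B+t)^2,\qquad0\le t\le s .$$

We integrate and insert the two bounds (2.5) with weights $\frac14$ and $\frac34$. The result is

$$E(w_{l-1})-E(w_l)\ge\tfrac18As^2+Ls\left(\tfrac14B^2-\tfrac18Bs+\tfrac5{24}s^2\right),$$

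and the quadratic form in parentheses is positive definite. □

The next estimate is a version of Yserentant's strengthened Cauchy–Schwarz inequality [18]. Only the coarser of the two functions has to be a standard basis function, so truncated corrections are allowed.

**Lemma 2.2.** *The quantities*

$$T_l=\sum_{i<l}\Big(|a(v_i,\lambda_l)|+h_{k_l}^{-2}\langle|v_i|,\lambda_l\rangle\Big)$$

*satisfy $\sum_lh_{k_l}^{2-d}T_l^2\le CD$.*

*Proof.* Fix $l$, put $k=k_l$, and consider the indices $i\sim l$ with $k_i=k+\kappa$, $\kappa\ge0$. There are at most $C2^{\kappa d}$ of them. The Cauchy–Schwarz and Friedrichs inequalities give

$$|a(v_i,\lambda_l)|\le Ch_k^{d/2-1}2^{-\kappa d/2}\|v_i\|,\qquad h_k^{-2}\langle|v_i|,\lambda_l\rangle\le Ch_k^{d/2-1}2^{-\kappa(d/2+1)}\|v_i\| .$$

If $S_i$ lies in one simplex of $\mathcal T_k$, then $a(v_i,\lambda_l)=0$, because $\int\nabla v_i\,dx=0$. This leaves at most $C2^{\kappa(d-1)}$ terms of the first kind. Hence

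$$T_l\le Ch_k^{d/2-1}\sum_{\kappa\ge0}2^{-\kappa/2}\Big(\sum_{i\sim l,\ k_i=k+\kappa}\|v_i\|^2\Big)^{1/2}.$$

For given $i$ and $\kappa$, at most $C$ indices $l$ occur. We square, sum over $l$ and apply Lemma 2.1. □

We shall also need pointwise bounds for the corrections.

**Lemma 2.3.** *For $l>n$ and $0\le k\le j$,*

$$(s_l+\beta_l+B_l)^2\le C\,4^{(j-k_l)/3}\frac D{\delta_j},\qquad\sum_{l>n,\ k_l=k}B_l^4\le C\,16^{(j-k)/3}h^{2-d}\frac{D^2}{\delta_j}.$$

*Proof.* An inverse estimate and the Sobolev inequality on a ball of radius $h_{k_i}$ yield

$$s_i=\|v_i\|_\infty\le Ch^{-d/6}\|v_i\|_{L^6}\le Ch^{-d/6}h_{k_i}^{1-d/3}\|v_i\|\le Ch^{1-d/2}2^{(j-k_i)/3}\|v_i\| .$$

Summation of a geometric series gives

$$\beta_l^2\le Ch^{2-d}4^{(j-k_l)/3}\sum_{i\sim l,\ k_i\ge k_l}\|v_i\|^2 .$$

For local bounds, both claims now follow from Lemma 2.1 and finite overlap.

Level $k$ has at most $Ch_k^{-d}$ nodes. The first estimate and the Cauchy–Schwarz inequality therefore give $(\sum_is_i)^2\le Ch^{2-2d}D$. This proves both claims for summed bounds. □

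## 3. A Hardy Inequality Generated by the Solution

This section concerns only the discrete solution, which we abbreviate by $u$. Let $\bar{\mathcal N}_j$ be the set of all vertices of $\mathcal T_j$, including those on $\partial\Omega$, and let $I_j$ denote nodal interpolation. For continuous piecewise linear functions,

$$a(v,w)=\sum_{\{p,q\}\subset\bar{\mathcal N}_j}\kappa_{pq}(v(p)-v(q))(w(p)-w(q)),$$

where $\kappa_{pq}\le Ch^{d-2}$ and only edges contribute. Since the mesh is non-obtuse, the contribution of each simplex to $\kappa_{pq}$ is nonnegative. Put

$$\Delta_hy(p)=\eta_p^{-1}\sum_q\kappa_{pq}(y(q)-y(p)),\qquad p\in\mathcal N_j .$$

This operator annihilates affine functions. Hence there is a mesh constant $C_0\ge1$ with

$$|\Delta_hU(p)|\le C_0\max_{|x-p|\le h}|D^2U(x)|\qquad\forall U\in C^2(\mathbb R^d), \tag{3.1}$$

where the Hessian is measured in the spectral norm. The optimality condition $E'(u)(\lambda_p^{(j)})\ge0$ and (1.4) imply

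$$\Delta_hu\le g(u)\quad\text{on }\mathcal N_j. \tag{3.2}$$

At height $z$, diffusion and absorption balance on the length

$$\sigma(z)=(z/g(z))^{1/2},\qquad\sigma(0)=0 .$$

By (1.2) and (1.6), $\sigma$ is continuous and nondecreasing, and for $z>0$,

$$\sigma(tz)\le\sqrt t\,\sigma(z)\quad(t\ge1),\qquad g'(z)\le\sigma(z)^{-2},\qquad\alpha\,\sigma(z)^{-2}\le1+g'(z). \tag{3.3}$$

Put $\sigma_p=\max\{h,\sigma(u(p))\}$ for $p\in\bar{\mathcal N}_j$. Since $\sigma(\zeta)\le h$, we have

$$(\sigma_p/h)^2\le\max\{1,u(p)/\zeta\}. \tag{3.4}$$

Let $\sigma^*$ be the piecewise constant function whose value on a simplex of $\mathcal T_j$ is the largest $\sigma_p$ at its vertices. The following weak Harnack inequality combines the heat kernel bound of Nash [12] with the logarithmic estimate of Moser [11].

**Lemma 3.1.** *Let $p\in\mathcal N_j$ and $r\ge\sigma_p$, and let the ball $B(p,5r)$ lie in $\Omega$. Then*

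$$|\{x\in B(p,2r)\mid\sigma^*(x)>r\exp(s)\}|\le Cs^{-2}r^d\qquad\forall s>0 .$$

*Proof.* If $\sigma\le r$ on $[0,\infty)$, the set is empty. Otherwise choose $z\ge u(p)$ with $\sigma(z)=r$ and put $\tilde u=u+z$. From (3.2) and $g(u)\le g(\tilde u)\le r^{-2}\tilde u$ we get

$$\Delta_h\tilde u\le r^{-2}\tilde u,\qquad\tilde u\ge z,\qquad\tilde u(p)\le2z. \tag{3.5}$$

We first find many nodes where $\tilde u$ is of order $z$. Let $K_t\in\mathcal S_j$ solve $\partial_tK_t=\Delta_hK_t$ with $K_0=\lambda_p^{(j)}/\eta_p$. Then $K_t\ge0$. If $y\ge0$ at the boundary nodes, we have

$$\frac d{dt}\langle K_t,y\rangle\le\langle K_t,\Delta_hy\rangle,$$

with equality if $y$ vanishes there. The choices $y=1$ and $y=\tilde u$ give $\langle K_t,1\rangle\le1$ and $\langle K_t,\tilde u\rangle\le6z$ for $t\le r^2$.

The function $\phi=(1-|x-p|^2/r^2)_+$ satisfies $\Delta_h\phi\ge-2C_0r^{-2}$. Where $\phi>0$, this follows from (3.1) by comparison with the quadratic. Elsewhere, $\Delta_h\phi\ge0$. Thus $\langle K_t,\phi\rangle\ge\frac12$ at time $t=r^2/(4C_0)$. By Markov's inequality, the set $G$ of nodes in $B(p,r)$ with $\tilde u\le24z$ satisfies $\langle K_t,1_G\rangle\ge\frac14$.

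Nash's inequality $\|v\|_0^{2+4/d}\le C\|v\|^2\|v\|_{L^1}^{4/d}$ gives

$$\frac d{dt}\langle K_t,K_t\rangle=-2\|K_t\|^2\le-c\langle K_t,K_t\rangle^{1+2/d},$$

so that $\langle K_t,K_t\rangle\le Ct^{-d/2}$. By the Cauchy–Schwarz inequality,

$$\sum_{q\in G}\eta_q\ge cr^d. \tag{3.6}$$

Next we bound the oscillation of $y=I_j\log(\tilde u/z)\ge0$. Choose $\chi\in\mathcal S_j$ with $0\le\chi\le1$ and $|\nabla\chi|\le C/r$, equal to one at the nodes of $\overline{B(p,4r)}$ and zero at the nodes outside $B(p,5r)$. Writing nodal values as subscripts and expanding the squares, we obtain from (3.5)

$$\sum_{\{q,q'\}}\kappa_{qq'}\tilde u_q\tilde u_{q'}\Big(\frac{\chi_q}{\tilde u_q}-\frac{\chi_{q'}}{\tilde u_{q'}}\Big)^2=\|\chi\|^2+\langle\Delta_h\tilde u,\chi^2/\tilde u\rangle\le Cr^{d-2}.$$

Since $h\le r$, we have $\chi=1$ on all simplices that meet $B(p,3r)$. The inequality $(\xi-\xi')^2/(\xi\xi')\ge(\log\xi-\log\xi')^2$ therefore yields

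$$\int_{B(p,3r)}|\nabla y|^2dx\le Cr^{d-2}.$$

Let $\bar y$ be the mean of $y$ over $B(p,3r)$. Poincaré's inequality gives $\int_{B(p,3r)}(y-\bar y)^2dx\le Cr^d$, and hence $\sum_{q\in G}(y_q-\bar y)^2\eta_q\le Cr^d$. Since $y\le\log24$ on $G$, (3.6) implies $\bar y\le C$. Thus $\int_{B(p,3r)}y^2dx\le Cr^d$.

By equivalence of norms on each simplex, the simplexwise maximum $y^*$ of $y$ satisfies $\int_{B(p,2r)}(y^*)^2dx\le Cr^d$. By (3.3), $\sigma^*\le r\exp(y^*/2)$. The assertion follows from Chebyshev's inequality. □

We now introduce the length function and the norm

$$\rho(x)=\min_{p\in\bar{\mathcal N}_j}(\sigma_p+|x-p|),\qquad\|v\|_\sigma^2=\|v\|^2+\sum_{p\in\mathcal N_j}\sigma_p^{-2}v(p)^2\eta_p .$$

The function $\rho$ has Lipschitz constant one and satisfies $\rho\ge h$ and $\rho(p)\le\sigma_p$.

**Proposition 3.2.** *For all $v\in\mathcal S_j$,*

$$\int_\Omega\rho^{-2}v^2dx\le C\|v\|_\sigma^2 .$$

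*Proof.* On the set where $\operatorname{dist}(x,\partial\Omega)\le6\rho(x)$, we use the classical Hardy inequality $\int_\Omega\operatorname{dist}(x,\partial\Omega)^{-2}v^2dx\le C\|v\|^2$ for Lipschitz domains [6, Section 1.4.4].

Let $x$ be any other point and put $r=\rho(x)$. A node $p$ that attains the minimum in $\rho(x)$ satisfies the hypotheses of Lemma 3.1, and $B_x=B(x,r/2)\subset B(p,2r)$. Hence $\sigma^*\le Cr$ on a subset of $B_x$ of at least half its measure. Since $\rho\ge r/2$ on $B_x$, Poincaré's inequality gives

$$\int_{B_x}\rho^{-2}v^2\le C\int_{B_x}\big(|\nabla v|^2+(\sigma^*)^{-2}v^2\big).$$

By Besicovitch's theorem, these points $x$ are covered by a subfamily of the balls $B_x$ with bounded overlap. We sum over this family and use $\int_\Omega(\sigma^*)^{-2}v^2dx\le C\sum_p\sigma_p^{-2}v(p)^2\eta_p$. □

## 4. Mesh-Independent Convergence

We shall rely on a coarse grid correction only if its support is small compared with $\rho$. The remaining part of the error is left to the smoother. Accordingly, let

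$$\mathcal R=\{l>n\mid\rho(p_l)\ge4h_{k_l}\},\qquad\mathcal U=\{l\le n\mid\rho(p_l)<4h\}.$$

For $l\in\mathcal R$ we have

$$\rho\ge3h_{k_l}\quad\text{on }S_l. \tag{4.1}$$

In particular, $\lambda_l(p_i)=0$ for all $l\in\mathcal R$ and $i\in\mathcal U$. The sets $\mathcal R$ and $\mathcal U$ appear only in the analysis.

We use the standard multilevel estimate for the $L^2$ projections $Q_k$ onto $\mathcal S_k$ (see [3, 13]),

$$\sum_{k=0}^jh_k^{-2}\|v-Q_kv\|_0^2\le C\|v\|^2\qquad\forall v\in\mathcal S_j. \tag{4.2}$$

**Lemma 4.1.** *Every $v\in\mathcal S_j$ has a splitting $v=\sum_{l\in\mathcal R\cup\mathcal U}b_l\lambda_l$ with $b_l=v(p_l)$ for $l\in\mathcal U$ and*

$$\sum_lh_{k_l}^{d-2}b_l^2\le C\|v\|_\sigma^2 .$$

*Proof.* Let $y_k\in\mathcal S_k$ agree with $Q_kv$ at the nodes with $\rho\ge4h_k$ and vanish at the others. Put $y_{-1}=0$. For $k\geq1$ we have $\rho\ge6h_k$ on the support of $y_{k-1}$. Hence $y_k-y_{k-1}$ is a combination of the $\lambda_l$ with $l\in\mathcal R$ and $k_l=k$. Moreover, $v-y_j=\sum_{l\in\mathcal U}v(p_l)\lambda_l$. This defines the splitting.

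Let $\chi_k$ be the characteristic function of $\{\rho\ge4h_k\}$. On a simplex of $\mathcal T_k$ where $\chi_k$ is constant, $y_k-\chi_kv$ equals $Q_kv-v$ or zero. Any other simplex $t$ lies in $\{3h_k\le\rho\le5h_k\}$, and $\|y_k\|_{L^2(t)}\le C\|Q_kv\|_{L^2(t)}$. Thus

$$\|y_k-\chi_kv\|_0^2\le C\|v-Q_kv\|_0^2+C\int_{3h_k\le\rho\le5h_k}v^2dx .$$

For $k\ge1$ it follows that

$$\|y_k-y_{k-1}\|_0^2\le C\Big(\|v-Q_kv\|_0^2+\|v-Q_{k-1}v\|_0^2+\int_{3h_k\le\rho\le10h_k}v^2dx\Big).$$

In addition, $\|y_0\|_0\le C\|v\|$ and $\|v-y_j\|_0^2\le C\int_{\rho\le5h}v^2dx$. Multiply the estimates on level $k$ by $h_k^{-2}$ and sum. The $L^2$ stability of the nodal bases, (4.2) and Proposition 3.2 give the assertion. □

A small energy error forces a small relative error wherever $u\ge\zeta$. No logarithm is lost in two dimensions.

**Lemma 4.2.** *Let $\alpha>0$. There is a constant $c_1>0$ such that every $w\in\mathcal K_j$ with $\mathcal E(w)\le c_1\alpha\zeta^2h^{d-2}$ satisfies*

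$$|w(p)-u(p)|\le\tfrac12\max\{u(p),\zeta\}\qquad\forall p\in\mathcal N_j, \tag{4.3}$$

$$\|w-u\|_\sigma^2\le C\alpha^{-1}\mathcal E(w). \tag{4.4}$$

*Proof.* We first show that (4.3) implies (4.4). Put $e=w-u$ and $\xi_p=2\max\{u(p),\zeta\}$. Since $E'(u)(e)\ge0$ and $g'$ is nonincreasing,

$$\mathcal E(w)\ge\tfrac12\|e\|^2+\tfrac12\sum_pg'(\xi_p)e(p)^2\eta_p .$$

By (3.3), $1+g'(\xi_p)\ge\frac12\alpha\sigma_p^{-2}$. Together with $\langle e,e\rangle\le C\|e\|^2$, this gives (4.4).

Now evaluate the splitting of Lemma 4.1 at a node $p$. By (4.1), only levels with $h_k\le\sigma_p$ contribute. Their number is at most $1+\log_2(\sigma_p/h)\le(\sigma_p/h)^2$, and each contributes at most $Ch^{1-d/2}\|v\|_\sigma$. By (3.4),

$$|v(p)|\le Ch^{1-d/2}\zeta^{-1}\|v\|_\sigma\max\{u(p),\zeta\}\qquad\forall v\in\mathcal S_j. \tag{4.5}$$

Suppose that (4.3) fails. Then some $w'$ on the segment from $u$ to $w$ satisfies (4.3) with equality at one node. By convexity, $\mathcal E(w')\le\mathcal E(w)$. Applying (4.4) and (4.5) to $w'-u$ gives $\frac12\le C\sqrt{c_1}$, which is false for small $c_1$. □

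The Lipschitz constants used in the damping enter through a number $\Lambda\ge1$ with

$$z^2L(z)\le\Lambda g(z)\qquad\text{for }\zeta\le z\le2\|u_j\|_\infty .$$

Such a number always exists. For (1.3) and $L(z)=|g''(z/2)|$, we may take $\Lambda=1$. It affects the following threshold, but not the rate:

$$\mathcal E(w_0)\le c_*\,\alpha\,\Lambda^{-2}\zeta^2\delta_j. \tag{4.6}$$

**Lemma 4.3.** *Let $\alpha>0$. If the constant $c_*>0$ is small enough, then (4.6) implies that all $w_l$ satisfy (4.3) and (4.4), and that*

$$\sum_{l\in\mathcal R}h_{k_l}^{2-d}\,|E'(w_0)(\lambda_l)|^2\le CD .$$

*Proof.* The energy decreases during the cycle and $\delta_j\le Ch^{d-2}$, so Lemma 4.2 applies to all intermediate iterates.

Fix $l\in\mathcal R$ and put $k=k_l$ and $\zeta_k=4^{j-k}\zeta$. By (4.1) and (3.4), every node $p\in S_l$ satisfies $\sigma(u(p))\ge3h_k$ and $u(p)\ge9\zeta_k$. At such a node, all intermediate iterates lie between $\frac12u(p)$ and $\frac32u(p)$. Hence $\bar u\ge4\zeta_k$ on $S_l$, all nodes in $S_l$ are regular, and $\mu_l=\lambda_l$. From (3.3) we obtain

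$$g'(z)\le g(z)/z\le h_k^{-2}\qquad\text{for }z\ge\tfrac12u(p), \tag{4.7}$$

and therefore

$$ch_k^{d-2}\le A_l\le Ch_k^{d-2},\qquad L_l\le C\Lambda h_k^{d-2}\zeta_k^{-1}.$$

Since $D\le\mathcal E(w_0)$, Lemma 2.3 gives $s_l+\beta_l+B_l\le C\sqrt{c_*}\,\zeta_k/\Lambda$. For small $c_*$ it follows that

$$s_l+\beta_l<\tfrac12\min\nolimits_{S_l}\bar u,\qquad L_l(s_l+B_l)\le A_l. \tag{4.8}$$

If $\omega_l=1$, then $z_l$ is an interior point of $\mathcal D_l$ by (2.3) and (4.8), so $|r_l|=A_ls_l$. If $\omega_l<1$, then (2.2), the bound $|z_l|\le|r_l|/A_l$ and (4.8) give

$$|r_l|\le L_lB_l^2+\tfrac12s_l\big(A_l+L_lB_l+L_l|z_l|\big)\le L_lB_l^2+A_ls_l+\tfrac12|r_l| .$$

In both cases $|r_l|\le2A_ls_l+2L_lB_l^2$. By Lemmas 2.1 and 2.3 and by (4.6),

$$\sum_{l\in\mathcal R}h_{k_l}^{2-d}r_l^2\le CD+C\frac{\Lambda^2D^2}{\zeta^2\delta_j}\sum_{k=0}^j2^{(j-k)(d-2-8/3)}\le CD .$$

Finally, (4.7) and the definition of $r_l$ show that $|E'(w_0)(\lambda_l)+r_l|\le T_l$. Lemma 2.2 completes the proof. □

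We never show that the damping is eventually switched off. It suffices that the part of a residual which it can suppress is of second order. This is why the hypothesis [8, (5.32)] is not needed.

We can now prove the upper bound.

**Theorem 4.4.** *Assume (1.2), (1.4) and the mesh conditions of Section 1. Let the iterates be produced from $u_j^0\in\mathcal K_j$ by any of the cycles of Section 2. Then $\mathcal E(u_j^{\nu+1})\le(1-ch^2)\mathcal E(u_j^\nu)$ for all $\nu$. If $\alpha>0$, there is thus an index $\nu_0$ with*

$$\mathcal E(u_j^{\nu_0})\le c_*\,\alpha\,\Lambda^{-2}\zeta^2\delta_j ,$$

*and for every such index,*

$$\mathcal E(u_j^{\nu+1})\le(1-c\alpha)\,\mathcal E(u_j^\nu)\qquad\forall\nu\ge\nu_0. \tag{4.9}$$

*The constants $c,c_*>0$ depend only on $\Omega$, the mesh constants and $\omega_0$.*

*Proof.* We follow the pattern of convex subspace correction [17]. At the nodes $p_l$, $l\in\mathcal U$, we use only the convexity of $\Phi$, as in [14].

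Assume (4.6). Split $e=u-w_0=\sum b_l\lambda_l$ according to Lemma 4.1, and let $0<\vartheta\le1$. For $l\in\mathcal U$, convexity gives

$$\vartheta\big[\Phi(w_0(p_l))-\Phi(u(p_l))\big]\le\Phi(w_0(p_l))-\Phi(w_0(p_l)+\vartheta b_l).$$

At all other nodes, and for $\mathcal J$, we use the tangent at $w_0$. This yields

$$\vartheta\,\mathcal E(w_0)\le-\vartheta\sum_{l\in\mathcal R}b_lE'(w_0)(\lambda_l)+\sum_{l\in\mathcal U}X_l,$$

where

$$X_l=-\vartheta b_l\mathcal J'(w_0)(\lambda_l)+\big[\Phi(w_0(p_l))-\Phi(w_0(p_l)+\vartheta b_l)\big]\eta_{p_l}.$$

For $l\le n$ we have $w_{l-1}(p_l)=w_0(p_l)$. Hence $w_{l-1}+\vartheta b_l\lambda_l\in\mathcal K_j$ and

$$X_l=\big[E(w_{l-1})-E(w_{l-1}+\vartheta b_l\lambda_l)\big]+\tfrac12\vartheta^2b_l^2\|\lambda_l\|^2+\vartheta b_l\,a(w_{l-1}-w_0,\lambda_l).$$

By convexity, an inexact smoothing step achieves at least $\omega_0$ times the optimal decrease. The bracket is therefore at most $\omega_0^{-1}(E(w_{l-1})-E(w_l))$. The last term is at most $\vartheta|b_l|T_l$. Lemmas 2.2 and 4.3 and Young's inequality now give

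$$\vartheta\,\mathcal E(w_0)\le CD+C\vartheta^2\sum_lh_{k_l}^{d-2}b_l^2. \tag{4.10}$$

By Lemma 4.1 and (4.4), the sum is at most $C\alpha^{-1}\mathcal E(w_0)$. Taking for $\vartheta$ a small multiple of $\alpha$, we get $D\ge c\alpha\mathcal E(w_0)$. Since (4.6) is inherited by later iterates, this proves (4.9).

For arbitrary $w_0\in\mathcal K_j$, repeat the argument with $\mathcal R=\emptyset$, $\mathcal U=\{1,\dots,n\}$ and $b_l=e(p_l)$. Then (4.10) holds without Lemma 4.3, and the sum is at most $Ch^{-2}\mathcal E(w_0)$. The choice $\vartheta=ch^2$ proves the first assertion. □

In the usual energy norm, (4.9) gives

$$\|u_j^\nu-u_j\|^2\le2(1-c\alpha)^{\nu-\nu_0}\mathcal E(u_j^{\nu_0}).$$

For the porous medium equation with local bounds and $L(z)=|g''(z/2)|$, the contraction factor is at most $1-c/m$ as soon as

$$\mathcal E(u_j^\nu)\le\frac{c_*}m\Big(\frac{h^2}\tau\Big)^{2m/(m-1)}h^{d-2}. \tag{4.11}$$

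The doubly exponentially small values of $u_j$ play no role in this condition. By (2.1), one may also truncate at all nodes with $L(\bar u(p))\ge L_{\max}$, as proposed in [8, (6.7)], provided that $L_{\max}\ge h^{-2}\zeta^{-1}$.

Condition (2.3) was used only to see that $z_l$ is an interior point of $\mathcal D_l$ when $l\in\mathcal R$ and $\omega_l=1$. For the standard method, the continuity assumption on the local obstacles in [8] and condition (5.4) there give the same conclusion for all large $\nu$. So (4.9) also holds under those assumptions, with unspecified $\nu_0$.

## 5. Lower Bounds

We now construct solutions that are much smaller near a point ($d=2$) or a line ($d=3$) than around it. The potential there blocks the coarse basis functions. If the reaction order is small, the surrounding potential is too weak to compensate.

Write $x=(x',x'')\in\mathbb R^2\times\mathbb R^{d-2}$ and $r=|x'|$. After a translation, $\{r\le R_\Omega,\ |x''|\le R_\Omega\}\subset\Omega$ for some $R_\Omega>0$. Put $\chi(x'')=(1-|x''|/R_\Omega)_+$. For $d=2$, we set $\chi=1$ and omit integration over $x''$.

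We call the method *$\varepsilon$-slow on level $j$* if there are data with (1.4) for which the following holds. For every $\nu\ge1$ there are initial iterates $u_j^0\ne u_j$, arbitrarily close to $u_j$, with

$$\mathcal E(u_j^\nu)\ge(1-\varepsilon\nu)\,\mathcal E(u_j^0).$$

In the worst case, halving the error then takes a number of cycles at least of order $1/\varepsilon$.

**Lemma 5.1.** *Let $U=U(r)$ be a smooth positive function on $\mathbb R^d$ with $\Delta_hU\le g(U)$ on $\mathcal N_j$ for all large $j$, and put $V=g'(U)$. Let $N\ge1$ and $R_i=R_0\exp(iN)$ with $0<R_3\le R_\Omega$. If*

$$\int_0^{R_0}Vr\,dr\ge N^2,\qquad\int_{R_1}^{R_2}Vr\,dr\le N^{-1}, \tag{5.1}$$

*then every cycle of Section 2 is $CN^{-2}$-slow on all sufficiently fine levels.*

*Proof.* Let $u\in\mathcal S_j$ agree with $U$ on $\mathcal N_j$, and put $\ell=a(u,\cdot)+\langle g(u),\cdot\rangle$. Since $\Delta_hu\le\Delta_hU\le g(u)$, condition (1.4) holds. Moreover, $u=u_j$ and $E'(u)=0$. Let $\|\cdot\|_u$ be the norm of $a_u(v,w)=a(v,w)+\langle Vv,w\rangle$.

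Define $\varphi=r^{-2}$ for $R_1<r<R_2$, $\varphi=-r^{-2}$ for $R_2<r<R_3$, and $\varphi=0$ otherwise. Then $\int\varphi\,dx'=0$. We claim that the functional $F(w)=\int\varphi\chi w\,dx$ satisfies

$$\sum_{l=1}^M\frac{F(\lambda_l)^2}{\|\lambda_l\|_u^2}\le CN \tag{5.2}$$

for large $j$. In the proof of (5.2), we write $k=k_l$.

Suppose first that $h_k\le R_1$ or $|p_l'|\ge2h_k$. Then $r\ge h_k$ on the support of $\varphi\lambda_l$, and the corresponding term is at most

$$Ch_k^2\int_{S_l\cap\{r\ge h_k\}}\varphi^2\chi^2dx .$$

These terms sum to at most $C\int r^2\varphi^2\chi^2dx\le CN$.

For large $j$, the remaining basis functions form a finite family that does not depend on $j$. It has at most $Ch_k^{2-d}$ members on level $k$. Extend such a $\lambda_l$ by zero and put $\lambda^0(x'')=\lambda_l(0,x'')$. Then $|\lambda_l-\lambda^0|\le Cr/h_k$, and both functions vanish for $|x''-p_l''|>h_k$.

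If $h_k\ge R_3$, the mean value zero of $\varphi$ gives $|F(\lambda_l)|\le Ch_k^{d-2}R_3/h_k$. Level $k$ then contributes at most $C(R_3/h_k)^2$, and these contributions sum to at most $C$.

If $R_1<h_k<R_3$, we use $S_l\subset\{r\le3h_k\}$ to obtain

$$|F(\lambda_l)|\le Ch_k^{d-2}+CN\int\chi\lambda^0dx'',$$

and hence

$$F(\lambda_l)^2\le Ch_k^{d-2}\Big(h_k^{d-2}+N^2\int(\chi\lambda^0)^2dx''\Big).$$

For $r\le R_0$ we have $(\lambda^0)^2\le2\lambda_l^2+C\exp(-2N)$. Average this inequality over the disc $r\le R_0$ with weight $V$, multiply by $\chi^2$ and integrate over $|x''-p_l''|\le h_k$. By the first condition in (5.1),

$$N^2\int(\chi\lambda^0)^2dx''\le C\int_\Omega V\lambda_l^2dx+Ch_k^{d-2}.$$

Since $\langle V\lambda_l,\lambda_l\rangle\to\int_\Omega V\lambda_l^2dx$, the right-hand side is at most $C\|\lambda_l\|_u^2$ for large $j$. Each of these levels therefore contributes at most $C$, and there are at most $CN$ of them. This proves (5.2).

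Next consider

$$\psi=\chi\cdot\big(\min\{\log(r/R_1),\log(R_2/r)\}\big)_+ .$$

We have $F(\psi)\ge cN^2$. By the second condition in (5.1), $\|\psi\|^2+\int V\psi^2dx\le CN$. The interpolants $I_j\psi$ converge to $\psi$ uniformly and in $H^1$. Hence the function $v\in\mathcal S_j$ defined by $a_u(v,\cdot)=F$ satisfies

$$\|v\|_u^2\ge F(I_j\psi)^2/\|I_j\psi\|_u^2\ge cN^3$$

for large $j$. Together with (5.2), this gives

$$\sum_{l=1}^M\frac{a_u(v,\lambda_l)^2}{\|\lambda_l\|_u^2}\le CN^{-2}\|v\|_u^2. \tag{5.3}$$

Fix $j$ so large that (5.3) holds and $\zeta<\min_{\bar\Omega}U$. The latter is possible because $\sigma(\zeta)\le h$. Start from $u_j^0=u+tv$ and let $t\to0$. Since the energy decreases, all intermediate iterates are within $\mathcal O(t)$ of $u$. For small $t$, all nodes are therefore regular and $\mu_l=\lambda_l$. By Lemma 2.1, each correction lowers the energy by at least $\frac19s_l^2\|\lambda_l\|_u^2$.

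Let $D_\nu=E(u_j^0)-E(u_j^\nu)$. Applying the Cauchy–Schwarz inequality to the corrections of all $\nu$ cycles, we get from (5.3)

$$|a_u(v,u_j^0-u_j^\nu)|\le CN^{-1}(\nu D_\nu)^{1/2}\|v\|_u .$$

By convexity,

$$D_\nu\le E'(u_j^0)(u_j^0-u_j^\nu)=t\,a_u(v,u_j^0-u_j^\nu)+o(t^2).$$

It follows that $D_\nu\le C\nu N^{-2}t^2\|v\|_u^2+o(t^2)$. Since $\mathcal E(u_j^0)=\frac12t^2\|v\|_u^2+o(t^2)$, the lemma is proved. □

**Theorem 5.2.** *Assume (1.2) and the mesh conditions of Section 1, and consider any of the cycles of Section 2.*

*(a) If $\alpha=0$, then for every $\varepsilon>0$ the method is $\varepsilon$-slow on all sufficiently fine levels.*

*(b) If $g(z)=\tau^{-1}z^{1/m}$, then the method is $(C/m)$-slow on all sufficiently fine levels, with $C$ independent of $m$ and $\tau$.*

*Proof.* (a) Fix $N\ge1$. For $\xi_0>0$, choose $\xi_1\in(0,\xi_0)$ with $g(\xi_0)=(1+N^2)g(\xi_1)$, and put

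$$U=\xi_1+\frac{g(\xi_1)}{2C_0}\,r^2,\qquad R_0^2=\frac{2C_0\xi_0}{g(\xi_1)}=2C_0(1+N^2)\sigma(\xi_0)^2 .$$

By (3.1), $\Delta_hU\le g(\xi_1)\le g(U)$. Since $U(R_0)=\xi_0+\xi_1$,

$$\int_0^{R_0}Vr\,dr=C_0\,\frac{g(\xi_0+\xi_1)-g(\xi_1)}{g(\xi_1)}\ge N^2,$$

$$\int_{R_1}^{R_2}Vr\,dr\le\tfrac12g'(\xi_0)R_2^2=C_0(1+N^2)\exp(4N)\,\frac{\xi_0g'(\xi_0)}{g(\xi_0)} .$$

As $\alpha=0$, we can make $\xi_0$ and the last quotient arbitrarily small at the same time. Then $R_3\le R_\Omega$ and (5.1) hold. Since $N$ was arbitrary, Lemma 5.1 proves (a).

(b) After enlarging $C$, we may assume $m\ge24C_0$. Put $N^2=m/(24C_0)$ and $R_3=R_\Omega$. For $\xi>0$ let

$$U=\Big(\frac{r^2+\xi^2}{24C_0\tau}\Big)^{m/(m-1)}.$$

Direct computation gives

$$|D^2U|\le\frac{12\,U}{r^2+\xi^2},\qquad g(U)=\frac{24C_0\,U}{r^2+\xi^2},\qquad V=\frac1{N^2(r^2+\xi^2)} .$$

The second condition in (5.1) holds for every $\xi$, and the first holds for small $\xi$. Since $C_0|D^2U|\le\frac12g(U)$, (3.1) and uniform continuity give $\Delta_hU\le g(U)$ for large $j$. Lemma 5.1 proves (b). □

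Theorems 4.4 and 5.2 establish the criterion announced in the introduction. An example with $\alpha=0$ is any $g$ in (1.2) that equals $1/|\log z|$ near zero. It arises from the very slow diffusion $\theta_t=\Delta\exp(-1/\theta)$.

The sign condition (1.4) cannot be dropped from Theorem 4.4, even for the porous medium nonlinearity. In Lemma 5.1, the inequality $\Delta_hU\le g(U)$ served only to verify (1.4). Without it, $V$ may be any smooth positive radial function, and (5.1) can be met for every $N$.

We finally examine the threshold (4.11).

**Proposition 5.3.** *Let $m>1$ and $\nu\ge1$. There is a number $K$, independent of $j$ and $\tau$, with the following property. For $g(z)=\tau^{-1}z^{1/m}$ and all large $j$, there are data with (1.4) for which every cycle of Section 2, started from $u_j^0=0$, satisfies*

$$0<\mathcal E(u_j^0)\le K\zeta^2h^{d-2},\qquad\mathcal E(u_j^\nu)\ge\tfrac12\mathcal E(u_j^0).$$

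*Proof.* Let $R=\kappa h$ with $\kappa\ge2$ to be chosen. For large $j$ there is a node $p$ with $B(p,2R)\subset\Omega$. The number $z=\kappa^{2m/(m-1)}\zeta$ satisfies $g(z)=z/R^2$. Put $\ell=\langle f,\cdot\rangle$, where $f=2g(z)$ in $B(p,R)$ and $f=0$ elsewhere. We write $|v|_h=\langle v,v\rangle^{1/2}$.

The function $y\mapsto2g(z)y-\Phi(y)$ is largest at $y=2^mz$, so $\mathcal E(0)\le C2^mz^2R^{d-2}$. For a lower bound, take $v=\vartheta zI_j(1-|x-p|^2/R^2)_+$ with $0<\vartheta\le1$. Since $\Phi(v)\le g(z)v$, we get $E(v)\le(C\vartheta^2-c\vartheta)z^2R^{d-2}$. We choose $\vartheta$ small and use $|f|_h^2\le Cz^2R^{d-4}$. Altogether,

$$cR^2|f|_h^2\le\mathcal E(0)\le C2^m\kappa^{4m/(m-1)+d-2}\zeta^2h^{d-2}. \tag{5.4}$$

Let $\bar u^i$ be the smoothed iterate obtained from $u_j^i$. As $E(u_j^i)\le E(0)=0$, Lemma 2.1 gives

$$|\bar u^i-u_j^i|_h^2\le Ch^2\big(E(u_j^i)-E(\bar u^i)\big)\le Ch^2\ell(\bar u^i)\le Ch^2|f|_h|\bar u^i|_h .$$

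Hence $|\bar u^i|_h\le2|u_j^i|_h+Ch^2|f|_h$. The constraint on the coarse grid correction gives $0\le u_j^{i+1}\le2\bar u^i$. By induction, $|u_j^\nu|_h\le C4^\nu h^2|f|_h$. Using (5.4), we conclude that

$$E(0)-E(u_j^\nu)\le\ell(u_j^\nu)\le C4^\nu\kappa^{-2}\mathcal E(0).$$

It remains to take for $\kappa$ a large multiple of $2^\nu$. □

Since $\nu$ is arbitrary, no uniform contraction survives if, for fixed $m$, the right-hand side of (4.11) is multiplied by a factor that tends to infinity with $j$. We do not claim that the smaller threshold for summed bounds is optimal. Nor do the results cover a second singularity of $\Phi$ at a positive height, as in the numerical example of [8].
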